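\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{TV}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\textsc{\large Rates of convergence for R\'enyi entropy of dependent maxima\\ under curvature and spectral gap bounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3in}

\noindent{\bf Abstract:}
Let $Z$ be a supremum of affine forms, that is, a convex function, of a random vector with density $e^{-V}$. Assume that $\nabla^2V\geq -K$ and that the Poincar\'e constant is at most $\kappa/K$. Suppose the distribution function of $Z$ is within $\eps$ of a law with a bounded unimodal density and a moment of positive order. We prove that the total variation distance is $O(\eps^{1/2}\log^{3/2}(1/\eps))$. If $Z$ has no atom, the R\'enyi entropies of order $\beta>1$ differ by $O(\eps\log^{2\beta+1}(1/\eps))$ plus a lower tail term, which cannot be omitted. The constants depend neither on the dimension nor on the forms, and the powers of $\eps$ are optimal. We bound the tail term for partial maxima of a class of $m$-dependent sequences, and for the largest eigenvalue of a real Wigner matrix whose iid entries satisfy the assumption. This eigenvalue converges to the Tracy--Widom law in R\'enyi entropy of every order $1\leq\beta<\infty$ and in relative entropy, at a polynomial rate. We also prove its convergence in total variation when the entries have all moments and their law merely dominates a positive multiple of Lebesgue measure on some interval.

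\vspace{0.15in}\noindent{\bf Keywords:} R\'enyi entropy, Rate of convergence, Local limit theorem, Dependent maxima, Poincar\'e inequality, Tracy--Widom law.

\vspace{0.15in}\noindent{\bf MSC 2020 classification:} 60G70, 60F05, 60B20, 94A17

\section{Introduction}
For a probability density $g$ on $\Real$ and $1<\beta<\infty$, the Shannon entropy and the R\'enyi entropy of order $\beta$ are
\[
H_1(g)=-\int g\log g,\qquad H_\beta(g)=\frac1{1-\beta}\log\int g^\beta .
\]
The entropy of $g$ relative to a density $\gamma$ is $D(g\|\gamma)=\int g\log(g/\gamma)$. We write $\tv$ for the largest difference of two laws over Borel sets. Convergence in distribution controls none of these quantities.

For normalized sums of independent identically distributed (iid) variables, the central limit theorem was strengthened to total variation by Prokhorov (1952) and to entropy by Barron (1986). Rates under a Poincar\'e inequality are due to Artstein et al.\ (2004) and Johnson and Barron (2004).

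For the maximum of an iid sample, convergence of densities was studied by de Haan and Resnick (1982) and Sweeting (1985), and its rate by Omey (1988). Saeb (2014a) treats convergence of R\'enyi entropy, and Johnson (2020) treats entropy relative to the Gumbel law. Our starting point is Saeb (2014b), whose aim is to carry the rate known for distribution functions over to densities and then to R\'enyi entropy. All this work rests on the formula $nF^{n-1}f$ for the density of the maximum. No such formula exists for most maxima of dependent variables, such as the largest eigenvalue $\max_{|u|=1}\langle u,Wu\rangle$ of a random matrix.

We show that the transfer of rates needs neither this formula nor a max stable limit. Consider
\[
Z=\varphi(X)=\sup_{t}\{\langle v_t,X\rangle+c_t\},
\]
where $X$ takes values in $\Real^d$ and $\varphi:\Real^d\to\Real$ is any convex function. Norming constants are absorbed in $\varphi$. For $\kappa\geq1$, we say that $X$ satisfies $(P_\kappa)$ if it has a density $e^{-V}$, with $V:\Real^d\to(-\infty,\infty]$, and for some $K>0$
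\begin{equation}\tag{$P_\kappa$}
V(x)+\tfrac K2|x|^2\ \text{is convex},\qquad \operatorname{Var}u(X)\leq\tfrac\kappa K\,\E|\nabla u(X)|^2\ \text{ for Lipschitz }u .
\end{equation}
On the line, this holds with some $\kappa$ for log-concave densities, finite Gaussian mixtures, densities with polynomial $V$, and positive $C^2$ densities on a compact interval. By tensorization, any number of iid copies satisfy it jointly with the same $\kappa$. Our results are as follows.

\begin{itemize}
\item[1.] Under $(P_\kappa)$ with $\kappa$ fixed, convergence in distribution of $Z$ to a continuous law is always convergence in total variation (Theorem \ref{weak}).
\item[2.] Suppose also that the target has a bounded unimodal density and a moment of positive order. Then, up to logarithms, an error $\eps$ in the distribution function gives an error $\eps^{1/2}$ in total variation (Theorem \ref{tvrate}). For atomless $Z$ it gives an error $\eps$ in $H_\beta$, $\beta>1$, apart from a necessary lower tail term (Theorem \ref{main}). Theorem \ref{mdep} removes that term for monotone convex functions, with bounded density, of a moving window of iid $(P_\kappa)$ variables.
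\item[3.] For real Wigner matrices of size $N$ with iid $(P_\kappa)$ entries, the normalized largest eigenvalue converges to the Tracy--Widom law in every $H_\beta$, $1\leq\beta<\infty$, and in relative entropy, with error at most $N^{-2/9+o(1)}$. Its entropies are within $N^{-1/3+o(1)}$ of those for the Gaussian ensemble (Theorem \ref{twent}).
\item[4.] Convergence to the Tracy--Widom law in total variation holds as soon as the iid entries have all moments and a \emph{Doeblin component}, meaning that their law dominates a positive multiple of Lebesgue measure on some interval (Theorem \ref{twtv}). The rest of the law may be discrete. This follows from a general criterion, Theorem \ref{rough}.
\end{itemize}

The closest earlier results concern Gaussian or log-concave laws. Tsirelson (1975) proved regularity of the density of a Gaussian supremum; see also Davydov et al.\ (1998). For log-concave $X$, the distribution function of $Z$ is log-concave by Pr\'ekopa (1973), and item 1 is then immediate. Meckes and Meckes (2014) compare modes of convergence for log-concave laws. Baslingker et al.\ (2024) use log-concavity to obtain convergence of densities at the edge of Gaussian $\beta$-ensembles. Nourdin and Poly (2015) and Bally et al.\ (2020) obtain total variation convergence for polynomials of bounded degree and for smooth nondegenerate functionals. For general Wigner matrices, Bourgade (2022) and Schnelli and Xu (2022) give rates for distribution functions, which we use. We know of no earlier result for these matrices in total variation or in entropy.

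The method is to reveal enough about $X$ to make its conditional law log-concave, and then to show that $Z$ still fluctuates on its full scale. In Section 2.1 we reveal $X$ plus Gaussian noise, a device taken from the stochastic localization of Eldan (2013). In Section 2.2 we use the classical splitting of a Doeblin law, together with the small set expansion argument from the analysis of Boolean functions (O'Donnell, 2014, Chapter 9). Section 3 deals with entropy and Section 4 with Wigner matrices. Quoted results are stated in Appendix \ref{app}.

\section{Convergence rates for densities}
Throughout, $l(F)=\inf\{t:F(t)>0\}$. For a function $w$ on an interval $I$, we write $\|w\|_I$ for the sum of $\sup_I|w|$ and the total variation of $w$ on $I$. The constant $C$ may change from line to line.

\subsection{Inputs with curvature and spectral gap bounds}

\begin{lem}\label{lc}
Let $X$ have a log-concave law, possibly carried by an affine subspace, and let $F$ be the distribution function of $\varphi(X)$. Then $F$ has a density $g$ on $(l(F),\infty)$. If $F(t_0)=e^{-U}>0$, then $g(t)(t-t_0)^{-U}$ is nonincreasing for $t>t_0$, and for $t_0<s<t$,
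\[
g(s)\leq\frac{UF(s)}{s-t_0},\qquad \|g\|_{[s,\infty)}\leq\frac{3U}{s-t_0},\qquad g(t)-g(s)\leq\frac{U^2(t-s)}{(s-t_0)^2}.
\]
\end{lem}
\begin{proof}
For $0<\theta<1$, the set $\{\varphi\leq\theta s+(1-\theta)t\}$ contains $\theta\{\varphi\leq s\}+(1-\theta)\{\varphi\leq t\}$. So $\log F$ is concave, by Theorem \ref{A1}(a). Let $r\geq0$ be its right derivative and put $g=Fr$. Then $r$ is nonincreasing and
\[
r(s)\leq\frac{\log F(s)-\log F(t_0)}{s-t_0}\leq\frac U{s-t_0}.
\]
This gives the first inequality. It also shows that $F(t)(t-t_0)^{-U}$, and hence $g(t)(t-t_0)^{-U}$, is nonincreasing. On $[s,\infty)$, $g$ is a product of monotone functions with values in $[0,1]$ and $[0,r(s)]$, which gives the second inequality. Finally, $g(t)-g(s)\leq(F(t)-F(s))r(s)\leq(t-s)r(s)^2$.
\end{proof}

The next lemma is the reason why the dimension plays no role.

\begin{lem}\label{key}
Let $X$ have law $\mu$ and satisfy $(P_\kappa)$, and put $\sigma=\sqrt{2\kappa+1}$. There is a random vector $Y$ such that the conditional laws $\mu_y$ of $X$ given $Y=y$ are log-concave and equivalent to $\mu$, and such that for each Borel set $A$ with $p=\mu(A)>0$, the variable $U=-\log\mu_Y(A)$ satisfies
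\begin{equation}\label{tail}
\Pr\left(\sqrt U>\sigma\left(2\log(6/p)+s\right)\right)\leq3e^{-s},\qquad s\geq0.
\end{equation}
\end{lem}
\begin{proof}
By scaling, take $K=1$. Let $Y=X+\zeta$, where $\zeta$ is an independent centered Gaussian vector with covariance $\frac12\mathrm{Id}$. Then
\[
\mu_y(dx)\propto\exp\{-V(x)-|x|^2+2\langle x,y\rangle\}\,dx .
\]
This is the standard Gaussian density times a log-concave function, so its covariance is at most $\mathrm{Id}$, by Theorem \ref{A1}(b). Let $m_y$ be its mean. The function $v\mapsto\log\int e^{\langle v,x-m_y\rangle}\mu_y(dx)$ vanishes with its gradient at $0$, and its Hessian is the covariance of $\mu_{y+v/2}$. It is therefore at most $|v|^2/2$.

Put $U(y)=-\log\mu_y(A)$ and $w=\mu_y(A)^{-1}\int_A(x-m_y)\mu_y(dx)$. Jensen's inequality on $A$ gives $\mu_y(A)e^{\langle v,w\rangle}\leq e^{|v|^2/2}$. With $v=w$ we get $|w|^2\leq2U(y)$. Differentiation under the integral gives $\nabla U=-2w$. Hence $|\nabla U|\leq2\sqrt{2U}$, and $\sqrt U$ is $\sqrt2$-Lipschitz.

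By tensorization, $Y$ has Poincar\'e constant at most $\kappa+\frac12$. So $R=\sqrt{U(Y)}$ satisfies $\E e^{\pm(R-\E R)/\sigma}\leq3$, by Theorem \ref{A1}(c). Since $\E e^{-R^2}=p$, the event $R\leq\sqrt{\log(2/p)}$ has probability at least $p/2$. Markov's inequality with the minus sign now gives
\[
\E R\leq\sqrt{\log(2/p)}+\sigma\log(6/p)\leq2\sigma\log(6/p).
\]
Markov's inequality with the plus sign gives (\ref{tail}).
\end{proof}

\begin{thm}\label{reg}
Let $X$ satisfy $(P_\kappa)$ and let $\varphi$ be convex. The distribution function $F$ of $\varphi(X)$ has a density $g$ on $(l(F),\infty)$. If $F(t_0)>0$, $\ell=\log(6/F(t_0))$ and $t_0<s<t$, then, with an absolute constant $C$,
\[
\|g\|_{[s,\infty)}\leq\frac{C\kappa\ell^2}{s-t_0},\qquad g(t)-g(s)\leq\frac{C\kappa^2\ell^4}{(s-t_0)^2}(t-s).
\]
\end{thm}
\begin{proof}
Let $F_y$ and $g_y$ be the functions given by Lemma \ref{lc} for $\mu_y$. Then $l(F_y)=l(F)$ and $F=\E F_Y$, so we may take $g=\E g_Y$. By (\ref{tail}), $U=-\log F_Y(t_0)$ has $\E U^2\leq C\kappa^2\ell^4$. Take expectations in Lemma \ref{lc}.
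\end{proof}

We always use this version of $g$, extended by zero to the left.

\begin{thm}\label{weak}
Let $F_n$ and $g_n$ be as in Theorem \ref{reg}, with $\kappa$ fixed and $d$, $X$, $\varphi$ depending on $n$. Suppose $F_n$ converges weakly to a continuous distribution function $G$.
\begin{itemize}
\item[i.] $G$ has a density $\gamma$, and $\tv(F_n,G)\to0$.
\item[ii.] Suppose $G(t_0)>0$, $\gamma$ is Lipschitz on $[t_0,\infty)$, and $\sup_{t\geq t_0}|F_n-G|\leq\eps_n$ with $0<\eps_n\to0$. Then $\sup_{t\geq a}|g_n-\gamma|=O(\eps_n^{1/2})$ for each $a>t_0$.
\end{itemize}
\end{thm}
\begin{proof}
i. Fix $s>t_0>l(G)$. By Theorem \ref{reg}, there is $C$ such that $F_n(t)-Ct^2$ is concave on $[s,\infty)$ for all large $n$. So is $G(t)-Ct^2$. Derivatives of concave functions converge wherever the limit is differentiable. Hence $G$ has a density $\gamma$ on $(l(G),\infty)$, and $g_n\to\gamma$ almost everywhere there. As $G$ has no atom at $l(G)$, we get $\tv(F_n,G)\leq\int(\gamma-g_n)_+\to0$.

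ii. For $t\geq a$, $0<h<(a-t_0)/2$ and large $n$, Theorem \ref{reg} gives
\[
\frac{F_n(t+h)-F_n(t)}h-Ch\leq g_n(t)\leq\frac{F_n(t)-F_n(t-h)}h+Ch .
\]
Thus $|g_n(t)-\gamma(t)|\leq2\eps_n/h+Ch$. Take $h=\eps_n^{1/2}$.
\end{proof}

For rates on the whole line, fix $B\geq1$. Let $\mathcal G_B$ be the class of distribution functions $G$ with a unimodal density $\gamma\leq B$ such that $\int|t|^{1/B}\gamma(t)dt\leq B$. For suitable $B$, it contains the Gumbel law, any Fr\'echet law, any Weibull law of index $\alpha\geq1$, and any law with a log-concave density. Our standing assumption is
\begin{equation}\label{set}
F\text{ is as in Theorem \ref{reg}},\qquad G\in\mathcal G_B,\qquad \sup_{\Real}|F-G|\leq\eps,\quad 0<\eps\leq\tfrac1{10}.
\end{equation}
Under (\ref{set}), constants depend only on $\kappa$ and $B$, and later on $\beta$. Put $L=\log(1/\eps)$ and choose $t_0<a<b$ with
\[
G(t_0)=2\eps,\qquad G(a)=3\eps,\qquad G(b)=1-\eps .
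\]
Put $I=[a,b]$ and $\eta=\eps/(b-a)$. Both laws give mass at most $6\eps$ to the complement of $I$. The bound on $\gamma$ gives $a-t_0\geq\eps/B$ and $\eta\leq B$, and Markov's inequality gives $|t_0|,|b|\leq(B/\eps)^B$. Hence
\begin{equation}\label{logs}
|\log\eta|+\log\frac{b-t_0}{a-t_0}\leq CL .
\end{equation}

\begin{lem}\label{split}
Assume (\ref{set}). On $[a,\infty)$ we have $g\leq CL^2$ and $g=g_1+g_2$, with $g_1,g_2\geq0$ and $\int_a^\infty g_2\leq\eps$, where $u=g_1+\eta$ and $v=\gamma+\eta$ satisfy
\begin{equation}\label{bv}
\|\log u\|_I+\|\log v\|_I\leq CL^3,\qquad \abs{\int_Iw\,(u-v)}\leq3\eps\|w\|_I
\end{equation}
for every $w$ of bounded variation.
\end{lem}
\begin{proof}
Let $U=-\log F_Y(t_0)$. Since $F(t_0)\geq\eps$, (\ref{tail}) gives $\E U^2\leq CL^4$ and a number $U_0\leq CL^2$ with $\Pr(U>U_0)\leq\eps^2$. Put
\[
g_1=\E[g_Y;U\leq U_0],\qquad g_2=\E[g_Y;U>U_0].
\]
Then $\int g_2\leq\eps^2$. For $t\geq a$ we have $F(t)\leq3\eps+B(t-t_0)\leq4B(t-t_0)$. So Lemma \ref{lc} and the Cauchy--Schwarz inequality give
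\[
g_1(t)\leq\frac{U_0F(t)}{t-t_0}\leq4BU_0,\qquad g_2(t)\leq\frac{\E[U;U>U_0]}{a-t_0}\leq CL^2 .
\]
By Lemma \ref{lc} again, $u(t)(t-t_0)^{-U_0}$ is nonincreasing. The variation of $\log u$ on $I$ is therefore at most
\[
|\log u(b)-\log u(a)|+2U_0\log\frac{b-t_0}{a-t_0}.
\]
As $\eta\leq u\leq CL^2$, (\ref{logs}) gives $\|\log u\|_I\leq CL^3$. Unimodality gives $\|\log v\|_I\leq CL$. Lastly, $|\int_a^t(u-v)|\leq3\eps$ for $t\in I$, and integration by parts gives the second part of (\ref{bv}).
\end{proof}

\begin{thm}\label{tvrate}
Under (\ref{set}), $\tv(F,G)\leq C\eps^{1/2}L^{3/2}$.
\end{thm}
\begin{proof}
We have $(u-v)^2\leq(u+v)(u-v)\log(u/v)$. The Cauchy--Schwarz inequality and (\ref{bv}) with $w=\log(u/v)$ give
\[
\Big(\int_I|g_1-\gamma|\Big)^2\leq\int_I(u+v)\int_I(u-v)\log\frac uv\leq C\eps L^3 .
\]
The function $g_2$ and the complement of $I$ contribute $O(\eps)$.
\end{proof}

\begin{rem}\label{ex}
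The power $\eps^{1/2}$ is optimal. Let $X$ be uniform on $[1,2]$, let $G$ be the law of $X^2$, and let $\varphi$ interpolate $x^2$ linearly on a grid of mesh $h$. Then $\sup|F-G|=O(h^2)$, while $g$ is a step function and $\tv(F,G)\geq ch$ for some $c>0$.

Neither half of $(P_\kappa)$ can be dropped from Theorem \ref{weak}. The density proportional to $e^{-x}(2+\sin x^2)$ on $x>0$ satisfies a Poincar\'e inequality. Its iid maxima, centered at $\log n$, converge in distribution but not in total variation. If $X$ has density proportional to $e^{-h^2x^2/2}(2+\sin x)$, the convexity condition holds with $K$ independent of $h$. As $h\to0$, $hX$ converges to the normal law in distribution but not in total variation.
\end{rem}

\subsection{Independent inputs with a Doeblin component}
The inputs may be much rougher if each of them has a small and nearly linear effect on the maximum.

\begin{thm}\label{rough}
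Let $X_1,X_2,\dots$ be iid with mean $0$, variance $1$, finite fourth moment and a Doeblin component. Let $X=(X_1,\dots,X_{d_n})$, and let $Z_n=\varphi_n(X)$, with $\varphi_n$ convex, converge in distribution to a continuous law $G$. Suppose there are functions $\tilde Z_n$ of $X$ with $\tilde Z_n-Z_n\to0$ in probability, and functions $A_i=A_{n,i}$, $D_i=D_{n,i}$ of the coordinates of $X$ other than $X_i$, such that
\begin{equation}\label{lin}
\sum_{i=1}^{d_n}\E\min\left\{1,\ (\tilde Z_n-D_i-A_iX_i)^2+A_i^4\right\}\to0 .
\end{equation}
Then $Z_n$ converges to $G$ in total variation.
\end{thm}
\begin{proof}
Write the law of $X_i$ as $p\,\mathrm{Unif}(J)+(1-p)\nu$, where $p>0$ and $J$ is a bounded interval. Let $Y$ record which coordinates are drawn from $\nu$, and their values. Given $Y$, the vector $X$ is uniform on a box in an affine subspace, so Lemma \ref{lc} applies. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $Z_n'=\varphi_n(X')$. The pairs $(X_i,X_i')$ are iid, and $\rho=\E X_iX_i'=1-p|J|^2/12\in[0,1)$.

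\emph{Step 1: multilinear approximation.} Let $\chi:\Real\to[0,1]$ be smooth with compact support, and put $f=\chi(Z_n)$, $\tilde f=\chi(\tilde Z_n)$. Let $P_i$ be the orthogonal projection in $L^2$ onto the functions of $X$ that are affine in $X_i$. These projections commute. Their product $P$ projects onto the span of the orthonormal monomials $X_S=\prod_{i\in S}X_i$. By Taylor's formula, $\tilde f$ differs from $\chi(D_i)+\chi'(D_i)A_i1_{\{|A_i|\leq1\}}X_i$ by at most
\[
C\min\{1,|\tilde Z_n-D_i-A_iX_i|\}+C\min\{1,A_i^2\}(1+X_i^2).
\]
Since $A_i$ is independent of $X_i$, (\ref{lin}) gives $\|\tilde f-P\tilde f\|_2^2\leq\sum_i\|\tilde f-P_i\tilde f\|_2^2\to0$. Also $\|f-\tilde f\|_2\to0$. Hence $\|f-Pf\|_2\to0$, and with $f_S=\E fX_S$,
\begin{equation}\label{four}
\E\chi(Z_n)\chi(Z_n')=\sum_S\rho^{|S|}f_S^2+o(1).
\end{equation}

\emph{Step 2: $Z_n$ and $Z_n'$ are rarely close.} Put $m_4=\E X_i^4$ and $c=4\sqrt{m_4}$. If $Q_0,Q_1$ do not involve $X_i$, then $|\E X_i^3|\leq\sqrt{m_4}$ gives
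\[
\E(Q_0+X_iQ_1)^4\leq\E Q_0^4+8\E Q_0^2Q_1^2+3m_4\E Q_1^4\leq(\|Q_0\|_4^2+c\|Q_1\|_4^2)^2 .
\]
Induction yields Bonami's inequality $\|\sum_Sq_SX_S\|_4^2\leq\sum_Sc^{|S|}q_S^2$. For $Q=\sum_{|S|\leq k}f_SX_S$ it follows that
\[
\|Q\|_2^2=\E fQ\leq\|f\|_{4/3}\|Q\|_4\leq(\E f)^{3/4}c^{k/2}\|Q\|_2 .
\]
So the upper limit of (\ref{four}) is at most $c^kq^{3/2}+\rho^kq$, where $q=\int\chi\,dG$.

Given $\delta>0$, take such functions $\chi_j$, $j\in\mathbb Z$, equal to $1$ on $[(j-1)\delta,(j+1)\delta]$ and to $0$ outside $((j-2)\delta,(j+2)\delta)$. Their integrals $q_j$ satisfy $\sum q_j\leq4$. If $|z-z'|\leq\delta$, then $\chi_j(z)\chi_j(z')=1$ for some $j$. Tightness reduces the sum over $j$ to finitely many terms up to an arbitrarily small error, so
\[
\limsup_n\Pr(|Z_n-Z_n'|\leq\delta)\leq4c^k\max_jq_j^{1/2}+4\rho^k .
\]
As $G$ is continuous and $k$ is arbitrary, the left side tends to $0$ with $\delta$.

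\emph{Step 3: smoothing.} Fix $0<\theta<1/2$. Call $y$ good if $\Pr(|Z_n-Z_n'|\leq\delta\mid Y=y)\leq\theta^2$. By Step 2, we can choose $\delta$ so that $Y$ is good with probability at least $1-\theta$ for large $n$. For good $y$, the conditional law $F_y$ of $Z_n$ gives mass at most $\theta$ to each closed interval of length $\delta$. With $t_0=\inf\{t:F_y(t)\geq\theta\}$, we then have $F_y(t_0)\geq\theta$ and $F_y(t_0+\delta)\leq2\theta$. By Lemma \ref{lc}, the part of $F_y$ to the right of $t_0+\delta$ has a density whose variation on $\Real$ is at most $3\delta^{-1}\log(1/\theta)$. Averaging over $Y$ gives, for the laws of $Z_n$ and its translates,
\[
\tv(Z_n,Z_n+s)\leq3\theta+3|s|\delta^{-1}\log(1/\theta).
\]
Let $\zeta$ be independent and uniform on $[0,1]$. For some $h>0$ we get $\tv(Z_n,Z_n+h\zeta)\leq4\theta$ for all large $n$. The density $h^{-1}\Pr(t-h<Z_n\leq t)$ of $Z_n+h\zeta$ converges pointwise to a probability density, hence in $L^1$. As $\theta$ is arbitrary, the laws of $Z_n$ form a Cauchy sequence for $\tv$. Its limit must be $G$.
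\end{proof}

The iid maxima in Remark \ref{ex} show that (\ref{lin}) cannot be omitted.

\section{Convergence rates for R\'enyi entropy}
We now prove the main estimate. The square root of Theorem \ref{tvrate} does not appear in it.

\begin{thm}\label{main}
Assume (\ref{set}), and suppose that $F$ has no atom at $l(F)$.
\begin{itemize}
\item[i.] Let $\beta>1$ and $T_\beta=\int_{-\infty}^ag^\beta$, where $G(a)=3\eps$. Then
\begin{equation}\label{power}
\int g^\beta=\int\gamma^\beta+T_\beta+O(\eps L^{2\beta+1}).
\end{equation}
Consequently, for $\eps\leq\eps_0(\kappa,B,\beta)$,
\[
|H_\beta(g)-H_\beta(\gamma)|\leq C\left(\eps L^{2\beta+1}+T_\beta\right).
\]
Along a sequence with $\eps\to0$ and $\kappa,B$ fixed, the entropy difference tends to zero if and only if $T_\beta\to0$.
\item[ii.] If $S\geq1$, $g\leq S$ and $\int|t|^{1/B}g(t)dt\leq S$, then
\[
|H_1(g)-H_1(\gamma)|\leq C\eps\,(L^3+\log S).
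\]
\end{itemize}
\end{thm}
\begin{proof}
Put $\Phi(x)=x^\beta$ if $\beta>1$, and $\Phi(x)=x\log x$ if $\beta=1$. Take $u,v$ from Lemma \ref{split}. By convexity,
\[
\int_I\Phi'(v)(u-v)\leq\int_I(\Phi(u)-\Phi(v))\leq\int_I\Phi'(u)(u-v).
\]
For $0<x\leq CL^2$, $\Phi'(x)$ is a Lipschitz function of $\log x$ with constant $CL^{2\beta-2}$. So (\ref{bv}) gives $\|\Phi'(u)\|_I+\|\Phi'(v)\|_I\leq CL^{2\beta+1}$, and then shows that both outer integrals are $O(\eps L^{2\beta+1})$.

Next we remove $\eta$ and restore $g_2$. By (\ref{logs}), $|\Phi'|\leq CL^{2\beta-1}$ on $[\eta,CL^2]$. Thus $|\Phi(g+\eta)-\Phi(u)|\leq CL^{2\beta-1}g_2$ on $I$. For $0\leq x\leq CL^2$, the difference $\Phi(x+\eta)-\Phi(x)$ lies between $\Phi(\eta)$ and $\eta\Phi'(x+\eta)$, so it is $O(\eta L^{2\beta-1})$. Since $\eta(b-a)=\eps$ and $\int_Ig_2\leq\eps$, we obtain
\begin{equation}\label{mid}
\abs{\int_I(\Phi(g)-\Phi(\gamma))}\leq C\eps L^{2\beta+1}.
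\end{equation}

i. We have $\int_b^\infty g^\beta\leq2\eps(CL^2)^{\beta-1}$ and $\int_{I^c}\gamma^\beta\leq4\eps B^{\beta-1}$. With (\ref{mid}) this proves (\ref{power}). The law $G$ gives mass at least $1/2$ to $\{|t|\leq(2B)^B\}$, so H\"older's inequality gives $C^{-1}\leq\int\gamma^\beta\leq B^{\beta-1}$. Taking logarithms in (\ref{power}) proves the other claims.

ii. Let $p=\int_{I^c}g\leq6\eps$. Then $\int_{I^c}g\log g\leq p\log S$. For the opposite bound, use the probability density $q(t)=\frac12(1+|t|)^{-2}$. Two applications of Jensen's inequality give
\[
-\int_{I^c}g\log g=\int_{I^c}g\log\frac qg+\int_{I^c}g\log\frac1q\leq p\log\frac2p+2Bp\log\frac{1+S}p .
\]
As $p\log(1/p)\leq pL+\eps$, we get $|\int_{I^c}g\log g|\leq C\eps(L+\log S)$. The same holds for $\gamma$ with $S=B$. Adding (\ref{mid}) completes the proof.
\end{proof}

The first power of $\eps$ cannot be improved. Multiplying a normal variable by $1+\eps$ moves its distribution function by $O(\eps)$ and each entropy by $\log(1+\eps)$.

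We now return to partial maxima. The next theorem is an analogue, for dependent sequences, of the entropy bounds in Saeb (2014b). Its hypotheses are different from the von Mises conditions used there, and it loses a power of the logarithm.

\begin{thm}\label{mdep}
Let $X_1,X_2,\dots$ be iid real variables satisfying $(P_\kappa)$. Let $\xi_j=\psi(X_j,\dots,X_{j+m})$, where $\psi$ is convex and nondecreasing in each variable, and suppose that $\xi_1$ has a bounded density. Put $M_n=\max_{j\leq n}\xi_j$, and let $F_n$ and $g_n$ be the distribution function and density of $(M_n-b_n)/a_n$, $a_n>0$. Let $G$, with density $\gamma$, be a Gumbel law, a Fr\'echet law, or a Weibull law of index $\alpha\geq1$. If $\sup|F_n-G|\leq\eps_n$ with $0<\eps_n\to0$, then for each $\beta>1$ there is $C$, independent of $n$, such that for large $n$
\[
|H_\beta(g_n)-H_\beta(\gamma)|\leq C\eps_n\log^C(1/\eps_n).
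\]
\end{thm}
\begin{proof}
By Theorem \ref{main}, it is enough to bound $T_\beta$. Put $P_k(t)=\Pr(M_k\leq t)$. Theorem \ref{A1}(d) and the independence of separated blocks give, for $k\leq n$,
\begin{equation}\label{blocks}
P_k^{\lceil n/k\rceil}\leq P_n\leq P_k^{\lfloor n/(k+m)\rfloor}.
\end{equation}
For $k\leq n\leq2k$ we have $P_k^2\leq P_n\leq P_k$. So the quantiles of $M_n$ of orders $1/4$ and $9/16$ lie between those of $M_k$ of orders $1/4$ and $3/4$. Convergence of the normalized quantiles gives $a_n\leq Ca_k$. By iteration, $a_n\leq C(n/k)^Ca_k$ for all $k\leq n$.

Let $t=a_nx+b_n$ satisfy $0<P_n(t)\leq1/2$, and let $k$ be the least index with $P_k(t)\leq1/2$. The upper bound in (\ref{blocks}) gives $n/k\leq C\log(2/P_n(t))$. Fix $B$ with $G\in\mathcal G_B$, and fix $k_0$ with $\eps_j\leq1/16$ for $j\geq k_0$.

If $k>k_0$, put $t_0=t-a_{k-1}/(8B)$. From $P_{k-1}(t)>1/2$ we get $P_{k-1}(t_0)\geq1/4$. Hence $\log(6/P_n(t_0))\leq Cn/k$ by (\ref{blocks}), and Theorem \ref{reg} gives
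\[
g_n(x)\leq C(n/k)^2a_n/a_{k-1}\leq C(n/k)^C .
\]
If $k\leq k_0$, the last bound holds almost everywhere because the density of $M_n$ is at most $n$ times that of $\xi_1$. So $g_n\leq C\log^C(2/F_n)$ almost everywhere on $\{0<F_n\leq1/2\}$. Since $F_n(a)\leq4\eps_n$,
\[
T_\beta\leq C\int_0^{4\eps_n}\log^C(2/y)\,dy\leq C\eps_n\log^C(1/\eps_n).\qedhere
\]
\end{proof}

\section{Convergence rates in the Tracy--Widom domain}
Let $W=N^{-1/2}(x_{ij})$ be a real symmetric $N\times N$ matrix. The $x_{ij}$, $i\leq j$, are iid with a fixed law $\mu$ of mean $0$ and variance $1$, with all moments finite. The variable
\[
Z_N=N^{2/3}\Big(\max_{|u|=1}\langle u,Wu\rangle-2\Big)
\]
is a convex function of the entries. Let $F_N$ be its distribution function. Let $G_N$ and $\tau_N$ be the distribution function and density of the same variable for the Gaussian orthogonal ensemble (GOE). Let $G$ and $\tau$ be those of the limiting Tracy--Widom law. An event is called \emph{overwhelming} if, for each $D$, its probability is at least $1-N^{-D}$ for large $N$. In this section constants may depend on $\mu$, $\beta$ and $\omega$.

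\begin{thm}\label{twtv}
If $\mu$ has a Doeblin component, then $\tv(F_N,G)\to0$.
\end{thm}
\begin{proof}
Weak convergence holds by Theorem \ref{A3}(a). We check (\ref{lin}) for
\[
\tilde Z_N=N^{2/3}(S(W)-2),\qquad S(W)=N^{-1}\log\operatorname{Tr}e^{NW},
\]
which satisfies $0\leq\tilde Z_N-Z_N\leq N^{-1/3}\log N$. Take $\omega=1/20$ and $\eta=N^{-1+\omega}$. Let $\Omega$ be the overwhelming event on which the bounds of Theorem \ref{A2} hold and all $|x_{ij}|\leq N^\omega$. We work on $\Omega$, with $N$ large.

Fix $i\leq j$. For $|s|\leq N^\omega$, let $W_s$ be $W$ with $x_{ij}=x_{ji}$ replaced by $s$. Then $\partial_sW_s=N^{-1/2}\Delta$, where $\Delta$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We have $\|W_s\|\leq4$. The resolvent identity shows that the entries of $R_s=(W_s-E-\mathrm i\eta)^{-1}$, $|E|\leq4$, satisfy
\[
\max|R_s|\leq2+8N^{\omega-1/2}\max|R_s|,
\]
so they are bounded by $4$. Let $\lambda_a$ and $u_a$ be the eigenvalues and orthonormal eigenvectors of $W_s$. The formula
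\begin{equation}\label{spec}
\operatorname{Im}(R_s)_{kk}=\sum_a\frac{\eta\,u_a(k)^2}{(\lambda_a-E)^2+\eta^2}
\end{equation}
gives $u_a(k)^2\leq4\eta$. Summed over $k$, it shows that $[E-\eta,E+\eta]$ contains at most $8N\eta$ eigenvalues. Hence $\Delta_{ab}=\langle u_a,\Delta u_b\rangle$ satisfies $|\Delta_{ab}|\leq8\eta$, and for each $a$,
\[
\sum_b\min\{N,|\lambda_a-\lambda_b|^{-1}\}\leq CN^2\eta+CN\log N\leq CN^{1+\omega}.
\]
With $p_a=e^{N\lambda_a}/\operatorname{Tr}e^{NW_s}$, differentiation gives
\[
\partial_sS(W_s)=N^{-1/2}\sum_ap_a\Delta_{aa},\qquad
\partial_s^2S(W_s)=\frac1N\sum_{a,b}\Delta_{ab}^2\frac{p_a-p_b}{\lambda_a-\lambda_b}-\Big(\sum_ap_a\Delta_{aa}\Big)^2 .
\]
The quotient is read as $Np_a$ when $\lambda_a=\lambda_b$. It lies between $0$ and $(p_a+p_b)\min\{N,|\lambda_a-\lambda_b|^{-1}\}$. Therefore $|\partial_sS|\leq8N^{-3/2+\omega}$ and $|\partial_s^2S|\leq CN^{-2+3\omega}$.

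Let $D_{ij}$ and $A_{ij}$ be the value and the derivative of $N^{2/3}(S(W_s)-2)$ at $s=0$. They do not involve $x_{ij}$. On $\Omega$,
\[
|A_{ij}|\leq8N^{-5/6+\omega},\qquad|\tilde Z_N-D_{ij}-A_{ij}x_{ij}|\leq CN^{-4/3+5\omega}.
\]
The sum in (\ref{lin}) is thus at most $CN^2(N^{-8/3+10\omega}+N^{-10/3+4\omega}+\Pr(\Omega^c))$, which tends to $0$. Theorem \ref{rough} applies.
\end{proof}

For the entropies we must bound the lower tail term. The first part of the next lemma is the argument of Wegner (1981).

\begin{lem}\label{low}
Let $\mu$ satisfy $(P_\kappa)$. Then $Z_N$ has a density $g_N\leq CN^{5/6}$. If $\beta>1$, $0<\omega<1/10$ and $F_N(a)\leq4N^{-1/3+\omega}$, then for large $N$
\[
\int_{-\infty}^ag_N^\beta\leq CN^{-1/3+3\beta\omega}.
\]
\end{lem}
\begin{proof}
Theorem \ref{reg}, applied to $\varphi(x)=x$ and $\varphi(x)=-x$, shows that $\mu$ has a density $f$ of bounded variation on $\Real$. Let $u$ be a measurably chosen unit top eigenvector of $W$. The function $Z_N$ is Lipschitz in $x_{ii}$. By the variational formula, its derivative is $N^{1/6}u_i^2$ wherever it exists.

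Let $\chi\geq0$ be continuous with compact support and integral $1$, and put $\psi(z)=\int_z^\infty\chi$. Then $-\partial\psi(Z_N)/\partial x_{ii}=N^{1/6}u_i^2\chi(Z_N)\geq0$, and the integral of this function in $x_{ii}$ is at most $1$. Hence $N^{1/6}\E[u_i^2\chi(Z_N)]\leq\sup f$. Summation over $i$ proves the first claim.

Put $\delta=N^{-\omega}$ and $f_\delta(x)=\inf_{|s|<\delta}f(x+s)$. Bounded variation gives $\int f_\delta\geq1-C\delta$. Let $k$ be the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. Under $k$, the function $k'/k$ has mean zero and all moments. The convolution of $f_\delta$ with $\delta^{-1}k(\cdot/\delta)$ is at most $f$. We may therefore generate the diagonal as follows. Each index belongs to a random set $J$, independently, with probability $\int f_\delta$. For $i\in J$ we have $x_{ii}=y_i+\delta\zeta_i$, where $y_i$ has density proportional to $f_\delta$ and $\zeta_i$ is independent with density $k$. The other diagonal entries are drawn from the remaining part of $\mu$.

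Suppose now that $\chi$ vanishes on $(a,\infty)$, so that $0\leq\psi\leq1_{(-\infty,a]}$. Integrate by parts in each $\zeta_i$. Then use H\"older's inequality and the Marcinkiewicz--Zygmund inequality of order $1/\omega$. This gives
\[
\delta N^{1/6}\,\E\Big[\chi(Z_N)\sum_{i\in J}u_i^2\Big]=\E\Big[\psi(Z_N)\sum_{i\in J}\frac{k'}k(\zeta_i)\Big]\leq CN^{1/2}F_N(a)^{1-\omega}.
\]
With overwhelming probability, $|J^c|\leq CN^{1-\omega}$ by Chernoff's bound, and $\max_iu_i^2\leq2N^{-1+\omega/2}$ by Theorem \ref{A2} and (\ref{spec}). So the event $\sum_{i\in J}u_i^2\geq1/2$ is overwhelming. Split $g_N=h_1+h_2$ according to this event and its complement. Almost everywhere on $(-\infty,a]$,
\[
h_1\leq CN^{1/3+\omega}F_N(a)^{1-\omega}\leq CN^{3\omega}.
\]
Also $h_2\leq CN^{5/6}$ and $\int h_2\leq N^{-\beta-1}$. Hence $\int_{-\infty}^ag_N^\beta\leq CN^{3\omega(\beta-1)}F_N(a)+CN^{-1}$, which proves the second claim.
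\end{proof}

\begin{thm}\label{twent}
Let $\mu$ satisfy $(P_\kappa)$ for some $\kappa$. Fix $1\leq\beta<\infty$, $t_1\in\Real$ and $\omega>0$. For large $N$,
\begin{itemize}
\item[i.] $\sup_{t\geq t_1}|g_N(t)-\tau(t)|\leq N^{-1/6+\omega}$ and $\tv(F_N,G)\leq N^{-1/9+\omega}$;
\item[ii.] $|H_\beta(g_N)-H_\beta(\tau_N)|\leq N^{-1/3+\omega}$ and $|H_\beta(g_N)-H_\beta(\tau)|\leq N^{-2/9+\omega}$;
\item[iii.] $D(g_N\|\tau)\leq N^{-2/9+\omega}$.
\end{itemize}
\end{thm}
\begin{proof}
It is enough to prove each bound for small $\omega$, with a constant factor and with $\omega$ replaced by a multiple of $\omega$ depending only on $\beta$. The vector of entries satisfies $(P_\kappa)$, and $\mu$ has exponential tails by Theorem \ref{A1}(c). By Theorem \ref{A4}, $G$ and all $G_N$ with $N$ large lie in one class $\mathcal G_B$. Since $\tau_N\leq B$, Theorem \ref{A3}(b),(c) gives, for every $\omega>0$ and large $N$,
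\begin{equation}\label{kol}
\sup|F_N-G_N|\leq N^{-1/3+\omega},\qquad\sup|F_N-G|+\sup|G_N-G|\leq N^{-2/9+\omega}.
\end{equation}

i. Combine Theorem \ref{weak}-ii with Theorems \ref{A3}(a) and \ref{A4}, and Theorem \ref{tvrate} with (\ref{kol}).

ii. Apply Theorem \ref{main} to the pair $(F_N,G_N)$ with $\eps=N^{-1/3+\omega}$. For $\beta>1$, Lemma \ref{low} bounds $T_\beta$, because $F_N(a)\leq4\eps$. For $\beta=1$ we may take $S=N^2$, by the same lemma and the bound $\E\|W\|\leq(\E\operatorname{Tr}W^2)^{1/2}=N^{1/2}$. This proves the first inequality. The GOE entries satisfy $(P_1)$, so Theorem \ref{main} also applies to $(G_N,G)$, with $\eps=N^{-2/9+\omega}$, $T_\beta\leq4B^{\beta-1}\eps$ and $S=B$. The triangle inequality gives the second inequality.

iii. We have
\[
D(g_N\|\tau)=H_1(\tau)-H_1(g_N)-\int(g_N-\tau)\log\tau .
\]
On $I=[-N^\omega,N^\omega]$, Theorem \ref{A4} gives $\|\log\tau\|_I\leq CN^{3\omega}$. By (\ref{kol}) and integration by parts, $I$ contributes $O(N^{-2/9+4\omega})$ to the integral. The complement of $I$ contributes at most $C\int_{I^c}|t|^3(g_N+\tau)dt$. The part with $\tau$ is $O(N^{-1})$, as $\tau$ decays exponentially. The part with $g_N$ is $O(N^{-1})$ by the Cauchy--Schwarz inequality, since $\E Z_N^6$ grows at most polynomially and $\{|Z_N|\leq N^\omega\}$ is overwhelming. Now use ii with $\beta=1$.
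\end{proof}

We do not claim that these exponents are optimal. The exponent $2/9$ appears because the estimate of Theorem \ref{A3}(a) is stated only on half lines.

\appendix
\section{}\label{app}

\begin{thm}\label{A1}\
\begin{itemize}
\item[(a)] (Pr\'ekopa, 1973) A law $\mu$ with a log-concave density on an affine subspace satisfies $\mu(\theta A+(1-\theta)A')\geq\mu(A)^\theta\mu(A')^{1-\theta}$ for convex sets $A,A'$ and $0<\theta<1$.
\item[(b)] (Brascamp and Lieb, 1976) A probability density that is $e^{-|x|^2/2}$ times a log-concave function has covariance at most $\mathrm{Id}$.
\item[(c)] (Bobkov and Ledoux, 1997) If $Y$ has Poincar\'e constant at most $c$ and $u$ is $1$-Lipschitz, then $\E\exp\{(u(Y)-\E u(Y))/\sqrt c\}\leq3$.
\item[(d)] (Harris, 1960) Two decreasing events of independent real variables are nonnegatively correlated.
\end{itemize}
\end{thm}

The remaining statements use the notation and assumptions of Section 4.

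\begin{thm}\label{A2}(Erd\H os et al., 2012; see Theorems 2.2 and 2.3 of Schnelli and Xu, 2022) Fix $0<\omega<1$. With overwhelming probability, $\|W\|\leq3$, $|Z_N|\leq N^\omega$, and all entries of $(W-E-\mathrm iN^{-1+\omega})^{-1}$ have modulus at most $2$ for all $|E|\leq4$.
\end{thm}
The bound holds simultaneously in $E$ by a union bound over a grid, since the entries are $N^2$-Lipschitz in $E$.

\begin{thm}\label{A3} Fix $\omega>0$ and $t_0\in\Real$, and put $\delta_N=N^{-1/3+\omega}$. The following hold for large $N$.
\begin{itemize}
\item[(a)] (Theorem 1.3, Schnelli and Xu, 2022) $\sup_{t\geq t_0}|F_N(t)-G(t)|\leq\delta_N$.
\item[(b)] (Schnelli and Xu, 2022) $G_N(t-\delta_N)-\delta_N\leq F_N(t)\leq G_N(t+\delta_N)+\delta_N$ for all $t\in\Real$.
\item[(c)] (Theorem 1.5, Bourgade, 2022) If $\mu$ has exponential tails, then $\sup_\Real|F_N-G|\leq N^{-2/9+\omega}$.
\end{itemize}
\end{thm}
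Part (b) is obtained from that paper as follows, with $\epsilon$ small compared with $\omega$. For $|t|\leq N^\epsilon$, apply its inequality (2.23) to $W$, then its Theorem 1.4, then (2.23) to the GOE, taking $\eta=N^{-1+\epsilon}$ and $l=N^{-1+7\epsilon}$. For $|t|\geq N^\epsilon$, use its rigidity bound (2.15) for both ensembles.

\begin{thm}\label{A4}(Tracy and Widom, 1996; Ram\'irez et al., 2011; Theorem 7 and Corollaries 5 and 6 of Baslingker et al., 2024) The densities $\tau$ and $\tau_N$ are log-concave, and $\tau(t)+\tau_N(t)\leq Ce^{-|t|/C}$ for all large $N$. The density $\tau$ is smooth, with derivative bounded on each half line $[t_0,\infty)$. As $t\to\infty$,
\[
\log G(-t)\sim-t^3/24,\qquad\log(1-G(t))\sim-\tfrac23t^{3/2}.
\]
Since $\tau/G$ decreases and $\tau/(1-G)$ increases, it follows that $|\log\tau(t)|\leq C(1+|t|^3)$.
\end{thm}

\end{document}
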